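\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\medskip\noindent{\bf $\circ$ Step #1.}}

\begin{document}

\title{\bf On the sharp decay rates of wave equations coupled by velocities in a cube: analytic and smooth couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two wave equations in a cube of dimension $n\ge2$ with Dirichlet conditions. They are coupled anti-symmetrically by velocities, and one of them is damped on an open set. Regularity of the coupling coefficient means regularity of its even periodic extension. For a nonzero constant coupling, regular solutions decay polynomially. We prove that every nonzero analytic coupling gives the rate $(\ln t)^{-2}$ in the energy norm. This rate is exact under a trapping condition, which generic analytic couplings satisfy when the damping vanishes near the boundary. For such dampings and Baire generic smooth couplings (depending on two variables if $n\ge3$), the best possible rate is $(\ln t)^{-1}$. The analytic upper bound rests on an observability estimate for $-\Delta+V$ on the torus, with $V$ analytic, whose constant is independent of the energy and has the optimal size $\exp(C\|V\|^{1/2})$.
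\end{abstract}

\section{Introduction and Main Results}

Let $n\ge2$ and $\Omega=(0,\pi)^n$. We consider the system
\begin{equation}\label{wave}
\begin{cases}
y_{tt}-\Delta y+\alpha(x)z_t+\beta(x)y_t=0&\text{in }(0,+\infty)\times\Omega,\\
z_{tt}-\Delta z-\alpha(x)y_t=0&\text{in }(0,+\infty)\times\Omega,\\
y=z=0&\text{on }(0,+\infty)\times\partial\Omega.
\end{cases}
\end{equation}
The coupling $\alpha$ is real and continuous on $\overline\Omega$. Throughout the paper, the damping $\beta\in L^\infty(\Omega)$ is nonnegative and
\begin{equation}\label{damp}
\beta\ge\beta_0>0\quad\text{on some nonempty open set }\omega\subset\Omega .
\end{equation}
We extend $\alpha$ and $\beta$ to $\T^n=\R^n/2\pi\Z^n$ as functions which are even in each variable. \emph{A coupling is called analytic, or smooth, if this extension is real analytic, or $C^\infty$.} For instance, polynomials in $\cos x_1,\dots,\cos x_n$ are analytic couplings.

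Let $\mathcal H=(H_0^1(\Omega)\times L^2(\Omega))^2$ carry the energy norm. For $U=(y,y_t,z,z_t)$, the system reads $U'=\A U$, where
\[
\A(y,y^1,z,z^1)=(y^1,\ \Delta y-\alpha z^1-\beta y^1,\ z^1,\ \Delta z+\alpha y^1)
\]
and $\mathcal D(\A)=((H^2\cap H^1_0)(\Omega)\times H^1_0(\Omega))^2$. The operator $\A$ has a compact inverse and generates a contraction semigroup. The energy $\mathbb E(t)=\frac12\|U(t)\|_{\mathcal H}^2$ satisfies $\mathbb E'(t)=-\int_\Omega\beta|y_t|^2dx$. We measure its decay by
\[
\cR(t)\triangleq\|e^{t\A}\A^{-1}\|_{\mathcal L(\mathcal H)},
\]
the smallest number such that $\mathbb E(t)\le\frac12\cR(t)^2\|\A U(0)\|^2_{\mathcal H}$ for all regular solutions.

On smooth bounded domains, Cui and Wang \cite{CW} proved that $\cR(t)\le C/\ln(t+2)$ when $\alpha,\beta\ge0$ have positive lower bounds on a common open set. They regard this rate as sharp by comparison with a single damped wave equation. In a cube, however, the single equation decays polynomially under \eqref{damp}. This raises two questions.
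\begin{itemize}
\item Can the coupling itself, which conserves the energy, slow down the decay?
\item If so, what is the true rate, and can it be as slow as $1/\ln t$?
\end{itemize}

Our first result needs no geometric condition and no sign condition.

\begin{thm}\label{thm-upper}
Let $\alpha\not\equiv0$ be an analytic coupling. Then there is $C>0$ such that
\[
\cR(t)\le\frac{C}{\ln^2(t+2)},\qquad\forall t\ge0 .
\]
\end{thm}

For a primitive vector $p\in\Z^n$, let
\[
\alpha_p(x)\triangleq\frac1{2\pi}\int_0^{2\pi}\alpha(x+sp)\,ds
\]
be the mean of $\alpha$ along the closed ray through $x$ with direction $p$. A nonempty open set $W\subsetneq\T^n$ is called a \emph{well} if, for some such $p$, it is invariant under translations along $p$ and
\begin{equation}\label{well}
\inf_W\alpha_p<\min_{\partial W}\alpha_p\qquad\text{or}\qquad\sup_W\alpha_p>\max_{\partial W}\alpha_p .
\end{equation}

\begin{thm}\label{thm-lower}
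Let $\alpha$ be an analytic coupling, and assume that $\beta=0$ on some well. Then there is $c>0$ such that
\[
\cR(t)\ge\frac{c}{\ln^2(t+2)},\qquad\forall t\ge0 .
\]
\end{thm}

\begin{cor}\label{cor}
Assume that $\beta$ vanishes near the face $\{x_1=0\}$. Let $\alpha$ be an analytic coupling whose mean $\bar\alpha(x_1)$ over $x_2,\dots,x_n$ is not constant. Then $\cR(t)\ln^2(t+2)$ stays between two positive constants.
\end{cor}

For smooth couplings the answer is different. Let $X$ be the Fr\'echet space of smooth couplings which depend only on $(x_1,x_2)$. For $n=2$, these are all the smooth couplings.

\begin{thm}\label{thm-smooth}
Assume that $\beta$ vanishes near $\partial\Omega$. Then, for all $\alpha$ in a dense $G_\delta$ subset of $X$,
\[
0<\limsup_{t\to+\infty}\ \cR(t)\ln t<+\infty .
\]
\end{thm}

\begin{rem}\label{rem-three}
Fix a damping which vanishes near $\partial\Omega$. It may act on almost the whole cube. For $\alpha=1$ the decay is polynomial (see Subsection \ref{sub-main}). For $\alpha=1+\eps\cos x_1$ with any $\eps\ne0$, the rate is exactly $(\ln t)^{-2}$. For suitable $\alpha$ arbitrarily close to $1$ in $C^\infty$, the rate $(\ln t)^{-1}$ found in \cite{CW} is attained along a sequence of times.
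\end{rem}

\begin{rem}
Without an undamped well, Theorem \ref{thm-upper} is only an upper bound, as constant couplings show. We do not treat regularity classes between analytic and $C^\infty$.
\end{rem}

We obtain Theorem \ref{thm-upper} by the frequency domain method from the following estimate. For $\sigma>0$, put $\|V\|_\sigma\triangleq\sum_{k\in\Z^n}|\hat V(k)|e^{\sigma|k|}$. A function on $\T^n$ is analytic exactly when one of these norms is finite.

\begin{thm}\label{thm-res}
Let $\omega\subset\T^n$ be nonempty and open, and let $\sigma>0$. There is $C>0$ such that, for all $M\ge1$, all real $V$ with $\|V\|_\sigma\le M$, all $E\in\R$ and all $u\in H^2(\T^n)$,
\begin{equation}\label{obs}
\|u\|_{L^2(\T^n)}\le e^{C\sqrt M}\big(\|(-\Delta+V-E)u\|_{L^2(\T^n)}+\|u\|_{L^2(\omega)}\big).
\end{equation}
\end{thm}

\begin{rem}
Elliptic Carleman estimates give a constant which also contains a factor $e^{C\sqrt{|E|}}$. The point of \eqref{obs} is that this factor is absent. The power $\sqrt M$ is optimal in general, by Lemma \ref{lem-key}. Moreover, $\|V\|_\sigma$ cannot be replaced by a $C^j$ norm. Section \ref{sec-smooth} yields a smooth $\alpha$ and a sequence $|\lambda|\to\infty$ such that the best constant for $V=\lambda\alpha$ and $E=\lambda^2$ is at least $e^{c|\lambda|}$. So no bound $\exp(C\|V\|_{C^j}^{s})$ with $s<1$ holds uniformly in $E$.
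\end{rem}

\subsection{Previous results}

A single damped wave equation is exponentially stable under the geometric control condition \cite{BLR}, and logarithmically stable without it \cite{Leb,Burq}. On rectangles and flat tori, damping on an open set gives polynomial decay; see \cite{LR,BH,AL}.

For coupling by velocities, exponential stability was proved under multiplier conditions by Alabau-Boussouira, Wang and Yu \cite{AWY}, and under geometric control by Gerbi, Kassem, Mortada and Wehbe \cite{GKMW}. Without geometric conditions one has the logarithmic estimate of \cite{CW}, which follows the work of Fu \cite{Fu} on coupling by displacements. Akil, Badawi, Nicaise and R\'egnier \cite{ABNR} obtained polynomial decay in cylindrical domains for particular positions of the damping and coupling regions.

Observability of Schr\"odinger operators on tori from any open set is due to Jaffard \cite{Jaf} and, with a potential, to Burq and Zworski \cite{BZ} and Anantharaman and Maci\`a \cite{AM}. The proofs with a potential use compactness and give no explicit dependence on $V$. Le Balc'h and Yu \cite{LY} recently gave quantitative estimates for the free equation.

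The works closest to ours are those of Maci\`a and Rivi\`ere \cite{MR}, on large potentials, and of Le Balc'h, Niu and Sun \cite{LNS}, on magnetic potentials. They show on $\T^2$ that critical points of the averaged perturbation govern concentration on closed rays. Condition \eqref{well} expresses the same mechanism. Here we determine how small such waves can be on an open set, at the exponential scale which decides the decay rate.

\subsection{Main contribution and ideas}

At frequency $\lambda$, the functions $y\pm iz$ see the potentials $\pm\lambda\alpha$. These do not change the rays, but they act on the slow motion across a family of closed rays. Since both signs occur, maxima and minima of $\alpha_p$ both trap waves. The barriers have height of order $\lambda$, which produces tails of size $e^{-c\sqrt\lambda}$. We prove this with the phase space weights of Martinez and Nakamura \cite{Mar,Nak}.

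Theorem \ref{thm-res} says that, for analytic couplings, a wave is never smaller than this on an open set. We prove exponential bounds for its Fourier coefficients by induction on the rank of resonances, a decomposition that goes back to Nekhoroshev \cite{Nek} and is also used in \cite{AM}. In nonresonant directions, Gaussian wave packets carry the observation. In resonant directions, the previous step of the induction makes the wave analytic, so that smallness propagates there too.

For smooth couplings, the tail can be cancelled. We surround the damping by a grid on which the wave has no degenerate zero. In each cell we subtract a very small solution which removes the tail up to $e^{-c\lambda}$. The errors are then located near the grid, where a small change of $\alpha$ absorbs them. Producing a potential by dividing an error by a larger wave is a classical idea in counterexamples to unique continuation; see \cite{Mes,FLL}. Here the potential has to be real and small in $C^\infty$.

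\subsection{Organization of the paper}

Section \ref{sec-pre} reduces the problem to a scalar operator and gives an estimate on wave packets. Section \ref{sec-proof} contains the proofs for analytic couplings. Theorem \ref{thm-smooth} is proved in Section \ref{sec-smooth}.

\section{Preliminaries}\label{sec-pre}

We write $D=-i\nabla$, and $\|\cdot\|$ denotes an $L^2$ norm. A function on $\T^n$ is called \emph{odd} if it is odd in each variable, and $\Pi$ is the orthogonal projection onto odd functions. Odd extension identifies $(H^2\cap H_0^1)(\Omega)$ with the odd functions in $H^2(\T^n)$. For $\lambda\in\R$ we set
\[
P_\lambda\triangleq-\Delta+\lambda\alpha-\lambda^2 .
\]
Both $P_\lambda$ and multiplication by $\beta$ commute with $\Pi$.

\subsection{Frequency domain method}

We use the following consequence of a theorem of Batty and Duyckaerts.

\begin{lem}[\cite{BD}]\label{lem-BD}
Assume that $i\R\subset\rho(\A)$. If $\|(i\lambda-\A)^{-1}\|\le Ce^{C|\lambda|^s}$ on $\R$ for some $s>0$, then $\cR(t)\le C'(\ln(t+2))^{-1/s}$. If the resolvent grows at most polynomially on $i\R$, then $\cR$ decays polynomially.
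\end{lem}

\begin{lem}\label{lem-red}
Let $\omega'\subset\subset\omega$ be a ball such that $\alpha\ne0$ on $\overline{\omega'}$. Assume that, for a function $K\ge1$ and all real $\lambda\neq0$,
\begin{equation}\label{scalar}
\|u\|\le K(|\lambda|)\big(\|P_\lambda u\|+\|u\|_{L^2(\omega')}\big),\qquad\forall u\in H^2(\T^n).
\end{equation}
Then $i\R\subset\rho(\A)$, and $\|(i\lambda-\A)^{-1}\|\le C\lambda^8K(|\lambda|)^4$ for $|\lambda|\ge1$.
\end{lem}

\begin{proof}
Let $|\lambda|\ge1$. Suppose that $U=(y,y^1,z,z^1)$ has norm $1$ and that $(i\lambda-\A)U=(f^0,f^1,g^0,g^1)$ has norm $\eps\le1$. Then $\int_\Omega\beta|y^1|^2dx\le\eps$, $y^1=i\lambda y-f^0$, $z^1=i\lambda z-g^0$, and
\begin{align*}
(-\Delta-\lambda^2)y+i\lambda\alpha z&=f\triangleq f^1+i\lambda f^0+\alpha g^0-\beta y^1,\\
(-\Delta-\lambda^2)z-i\lambda\alpha y&=g\triangleq g^1+i\lambda g^0-\alpha f^0 .
\end{align*}
Hence $\|y\|_{L^2(\omega)}\le C\sqrt\eps$ and $\|f\|+\|g\|\le C|\lambda|\sqrt\eps$.

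Choose a real $\chi\in C_0^\infty(\omega)$ with $\chi\alpha\ge\mathbf 1_{\omega'}$. The second equation gives $\|(\Delta+\lambda^2)(\chi z)\|\le C|\lambda|$. Multiplying the first one by $\chi\bar z$ and integrating by parts, we get $\|z\|^2_{L^2(\omega')}\le C\sqrt\eps$.

Since $P_{\pm\lambda}(y\pm iz)=f\pm ig$, \eqref{scalar} gives $\|y\|+\|z\|\le CK|\lambda|\eps^{1/4}$. Multiplying the two equations by $\bar y$ and $\bar z$, we then find $1=\|U\|_{\mathcal H}\le CK\lambda^2\eps^{1/4}$, which is the stated bound. With $\eps=0$, the argument excludes every eigenvalue $i\lambda\neq0$. As $\A^{-1}$ is compact, $i\R\subset\rho(\A)$.
\end{proof}

\begin{lem}\label{lem-quasi}
Let $|\lambda|\ge1$ and $0<\eps\le1$. If $\|P_\lambda u\|+\|\beta u\|\le\eps\|u\|$ for a nonzero odd $u\in H^2(\T^n)$, then $\cR(t)\ge1/(6|\lambda|)$ for $0\le t\le1/(4\eps)$.
\end{lem}

\begin{proof}
For $U=(u,i\lambda u,-iu,\lambda u)$ we have $(i\lambda-\A)U=(0,P_\lambda u+i\lambda\beta u,0,-iP_\lambda u)$, whose norm is at most $2\eps\|U\|_{\mathcal H}$. Therefore $\|\A U\|_{\mathcal H}\le3|\lambda|\|U\|_{\mathcal H}$, and Duhamel's formula gives $\|e^{t\A}U\|_{\mathcal H}\ge(1-2\eps t)\|U\|_{\mathcal H}$.
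\end{proof}

\subsection{Gaussian wave packets}

For $x,\xi\in\R^n$ and $\tau\ge1$, let $\phi_{x,\xi,\tau}(y)=e^{i\xi\cdot(y-x)-\tau|y-x|^2/2}$. For a periodic function $u$, we put
\begin{equation}\label{G}
G_{\xi,\tau}u(x)\triangleq\sum_{k\in\Z^n}e^{-\frac{|k-\xi|^2}{2\tau}}\hat u(k)e^{ik\cdot x}
=\Big(\frac\tau{2\pi}\Big)^{n/2}\int_{\R^n}u\,\overline{\phi_{x,\xi,\tau}}\,dy .
\end{equation}

\begin{lem}\label{lem-packet}
Let $V$ be real and periodic with $\|V\|_\sigma\le M$, and let $|t|\le T_0/\tau$. Then on $\R^n$, for every multi-index $\gamma$,
\[
\big|(D-\xi)^\gamma e^{-it(-\Delta+V)}\phi_{x,\xi,\tau}(y)\big|\le C_\gamma\tau^{|\gamma|}e^{M|t|}e^{-c\tau\min(d,d^2)},\qquad d=|y-x-2t\xi| .
\]
The constants $c,C_\gamma>0$ depend only on $n$, $\sigma$ and $T_0$.
\end{lem}

\begin{proof}
The free evolution of $\phi=\phi_{x,\xi,\tau}$ is
\[
\phi_t(y)=(1+2it\tau)^{-n/2}e^{i\xi\cdot(y-x)-it|\xi|^2}\exp\Big(-\frac{\tau|y-x-2t\xi|^2}{2(1+2it\tau)}\Big).
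\]
Expand $e^{-it(-\Delta+V)}\phi$ in its Dyson series and $V$ in its Fourier series. Recall that $e^{is\Delta}(e^{ik\cdot y}f)=e^{ik\cdot y-is|k|^2}(e^{is\Delta}f)(y-2sk)$. So the term with interaction times $t_1,\dots,t_m$ and frequencies $k_1,\dots,k_m$ equals, up to a constant of modulus one,
\[
\hat V(k_1)\cdots\hat V(k_m)\,e^{i(k_1+\dots+k_m)\cdot y}\,\phi_t\Big(y-2\sum_j(t-t_j)k_j\Big).
\]
Put $s=\sum_j|k_j|$. The shift is at most $2T_0s/\tau$. After applying $(D-\xi)^\gamma$, this term is therefore bounded by
\[
C_\gamma\tau^{|\gamma|}\Big(\prod_j|\hat V(k_j)|e^{\sigma|k_j|}\Big)\,e^{-\sigma s/2-c\tau(d-2T_0s/\tau)_+^2}.
\]
Distinguishing $s\le\tau d/(4T_0)$ from $s>\tau d/(4T_0)$, we bound the last factor by $e^{-c\tau\min(d,d^2)}$. Summing over the $k_j$ and integrating over the ordered times gives a factor $(M|t|)^m/m!$. It remains to sum over $m$.
\end{proof}

\section{Proofs of the main theorems for analytic couplings}\label{sec-proof}

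We first prove Theorem \ref{thm-res}. We then deduce Theorems \ref{thm-upper} and \ref{thm-lower}, the latter from a lemma on trapped waves which is proved in Subsection \ref{sub-key}.

\subsection{Proof of Theorem \ref{thm-res}}

Choose a ball $B(x_0,3r)\subset\omega$ and $\chi\in C_0^\infty(\omega;[0,1])$ equal to $1$ on $B(x_0,2r)$. Put $f=(-\Delta+V-E)u$, $\mu=\sqrt M$ and $L=A\mu$, where $A\ge1$ will be fixed at the end. Replacing $M$ by $\max(M,M_0(A))$, we may assume $L\le e^\mu$. The constants $C,c>0$ below depend only on $n$, $\omega$ and $\sigma$.

Fix $k_*\in\Z^n$ and let $\|v\|_*=\|(1+|D-k_*|^2)^{-n/2}v\|$. In Steps 1--3 we normalize $u\neq0$ by
\begin{equation}\label{norm}
\|u\|_*+e^L\big(\|\chi u\|_*+\|f\|_*\big)=1 .
\end{equation}
In particular $|\hat u(k)|\le(1+|k-k_*|)^n$.

\step{1} We propagate the observation along rays. Let $\mu\le\tau\le L$ and $|\xi-k_*|\le(n+1)L$. We claim that
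\begin{equation}\label{small}
|G_{\xi,\tau}u(x)|\le e^{C\mu-c\tau}
\end{equation}
whenever
\begin{equation}\label{hit}
x+2t\xi\in B(x_0,r)+2\pi\Z^n\quad\text{for some }t\in[0,1/\tau].
\end{equation}
Let $\psi_s$ be the periodization of $e^{-is(-\Delta+V-E)}\phi_{x,\xi,\tau}$. Since $\frac d{ds}\langle u,\psi_s\rangle=i\langle f,\psi_s\rangle$,
\[
|\langle u,\psi_0\rangle|\le|\langle\chi u,\psi_t\rangle|+|\langle u,(1-\chi)\psi_t\rangle|+\sup_{0\le s\le t}|\langle f,\psi_s\rangle| .
\]
We estimate each term by $|\langle v,\psi\rangle|\le C\|v\|_*\sum_{|\gamma|\le n}\|(D-k_*)^\gamma\psi\|$ and Lemma \ref{lem-packet}. Here $Mt\le\mu$, and $d\ge r$ on the support of $1-\chi$. By \eqref{norm}, the sum is at most $CL^ne^\mu(e^{-L}+e^{-c\tau})$. Now \eqref{small} follows from \eqref{G} and $\tau\le L\le e^\mu$.

\step{2} We find rays which satisfy \eqref{hit}. Let
\[
F(x)=c_N\prod_{j=1}^n\big(1+\cos(x_j-x_{0,j})\big)^N-\frac12=\frac12+\sum_{p\in\mathcal P}F_pe^{ip\cdot(x-x_0)},
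\]
where $c_N$ makes the first term have mean one. The set $\mathcal P=\{p\in\Z^n:0<|p|_\infty\le N\}$ is finite and $F_p\ge0$. We fix $N$ so large that $F<0$ outside $B(x_0,r)+2\pi\Z^n$.

Let $S\subset\R^n$ be a subspace, and suppose that
\begin{equation}\label{nonres}
\xi\in S^\perp,\qquad|p\cdot\xi|\ge C_1\tau\quad\text{for all }p\in\mathcal P\setminus S .
\end{equation}
Let $x\in B(x_0,r')+S^\perp$, and average $F(x+2t\xi)$ over $t\in[0,1/\tau]$. A term with $p\in S$ contributes $F_p+O(r')$, and any other term contributes $O(1/C_1)$. We fix $r'>0$ small and $C_1\ge1$ large, so that the average is positive. Then \eqref{hit} holds for all $x\in B(x_0,r')+S^\perp$.

\step{3} We argue by induction on the rank of resonances. For $0\le j\le n$, let $\mathcal S_j$ be the finite family of $j$-dimensional subspaces spanned by vectors of $\mathcal P$. Let $\pi_S$ denote the orthogonal projection onto $S$, and set
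\[
d_j(k)=\min_{S\in\mathcal S_j}|\pi_Sk|,\qquad d_{n+1}(k)=+\infty .
\]
By finiteness, there is $C_0\ge1$ such that $|\pi_{S+S'}k|\le C_0(|\pi_Sk|+|\pi_{S'}k|)$ for any two of these subspaces and all $k\in\R^n$. We prove, for $j=0,\dots,n+1$, that
\begin{equation}\label{ind}
|\hat u(k)|\le e^{C\mu-c\min(L,\,d_j(k))}\qquad\text{if }|k-k_*|\le(n+1-j)L .
\end{equation}
For $j=0$ this follows from \eqref{norm}, since $d_0=0$.

Assume \eqref{ind} for some $j\le n$, and let $|k_0-k_*|\le(n-j)L$. Put
\[
\tau=\frac{\min(L,d_{j+1}(k_0))}{C_0(C_1+3)}\le\frac L4 .
\]
We must show that $|\hat u(k_0)|\le e^{C\mu-c\tau}$. Let $\theta\in(0,1]$ be a constant to be chosen. If $\tau\le\mu$, or if $d_j(k_0)\ge\theta\tau$, the bound follows from \eqref{ind}. Otherwise, take $S\in\mathcal S_j$ with $|\pi_Sk_0|<\theta\tau$, and put $\xi=k_0-\pi_Sk_0$.

If $S'\not\subset S$ is spanned by vectors of $\mathcal P$, then $S+S'$ contains an element of $\mathcal S_{j+1}$. Hence $(C_1+3)\tau\le|\pi_Sk_0|+|\pi_{S'}k_0|$, and so
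\begin{equation}\label{sep}
|\pi_{S'}\xi|\ge(C_1+1)\tau .
\end{equation}
Taking $S'=\R p$ gives \eqref{nonres}. Thus \eqref{small} holds on $B(x_0,r')+S^\perp$. Consider
\[
g(x)=\sum_{k\in(k_0+S)\cap\Z^n}a_ke^{i(k-\xi)\cdot x},\qquad a_k=e^{-\frac{|k-\xi|^2}{2\tau}}\hat u(k).
\]
The function $e^{i\xi\cdot x}g(x)$ is the mean of $e^{-ik_0\cdot y}G_{\xi,\tau}u(x+y)$ over $y\in S^\perp$. Therefore
\begin{equation}\label{gsmall}
|g|\le e^{C\mu-c\tau}\quad\text{on }B(x_0,r').
\end{equation}

For $k\in k_0+S$ we have $\pi_Sk=k-\xi$. If $|k-\xi|\le\tau$, then \eqref{sep} shows that $d_j(k)=|k-\xi|$, and \eqref{ind} applies to $k$. If $|k-\xi|>\tau$, the Gaussian factor in $a_k$ is at most $e^{-|k-\xi|/2}$. In both cases $|a_k|\le e^{C\mu-c|k-\xi|}$. Hence $g$ is holomorphic and bounded by $e^{C\mu}$ in a tube $|\operatorname{Im}x|<c$.

By the two-constants theorem, applied in one variable after another, \eqref{gsmall} extends to $|g|\le e^{C\mu-c'\tau}$ on $[0,2\pi]^n$, where $c'>0$ does not depend on $\theta$. The same bound holds for $a_{k_0}$. Since $|\hat u(k_0)|\le e^{\theta^2\tau/2}|a_{k_0}|$, the choice $\theta^2=\min(1,c')$ completes the induction.

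\step{4} We sum over $k_*$. Take $j=n+1$ in \eqref{ind} and remove the normalization:
\[
|\hat u(k_*)|\le e^{C\mu-cL}\big(\|u\|_*+e^L\|\chi u\|_*+e^L\|f\|_*\big).
\]
Since $\sum_{k_*}\|v\|_*^2\le C\|v\|^2$, it follows that
\[
\|u\|\le e^{(C-cA)\mu}\big(\|u\|+e^{A\mu}\|\chi u\|+e^{A\mu}\|f\|\big).
\]
We fix $A$ with $cA\ge C+1$, absorb the first term, and obtain \eqref{obs}. \hfill$\Box$

\subsection{Proofs of Theorems \ref{thm-upper} and \ref{thm-lower}}\label{sub-main}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
As $\alpha$ is analytic and $\alpha\not\equiv0$, there is a ball $\omega'$ as in Lemma \ref{lem-red}. Theorem \ref{thm-res} with $V=\lambda\alpha$ and $E=\lambda^2$ gives \eqref{scalar} with $K=Ce^{C|\lambda|^{1/2}}$. Lemmas \ref{lem-red} and \ref{lem-BD} conclude the proof.
\end{proof}

If $\alpha\ne0$ is constant, we may instead take $V=0$ and $E=\lambda^2-\lambda\alpha$. Then $K$ is constant and the decay is polynomial, as stated in Remark \ref{rem-three}.

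Now let $W$ be a well with direction $p$. Changing the signs of both $\alpha$ and $\lambda$ leaves $P_\lambda$ unchanged, so it suffices to treat the first case of \eqref{well}. Put $\nu_0=\inf_W\alpha_p$. For a large integer $m$ and bounded $\nu\in\R$, set
\[
\kappa=m|p|,\qquad h=\kappa^{-1/2},\qquad\lambda=\kappa+\frac\nu2,\qquad D_\parallel=\frac p{|p|}\cdot D .
\]
A direct computation gives
\begin{equation}\label{L}
\cL\triangleq\kappa^{-1}e^{-imp\cdot x}P_\lambda e^{imp\cdot x}=-h^2\Delta+2D_\parallel+\alpha-\nu+h^2\Big(\frac{\nu\alpha}2-\frac{\nu^2}4\Big).
\end{equation}
By Fourier series, there is a smooth real $\Theta$ on $\T^n$ with $2\frac{p}{|p|}\cdot\nabla\Theta=\alpha_p-\alpha$. It satisfies
\begin{equation}\label{gauge}
(2D_\parallel+\alpha)e^{i\Theta}=e^{i\Theta}(2D_\parallel+\alpha_p).
\end{equation}

\begin{lem}\label{lem-key}
Let $\alpha$ be an analytic coupling, let $W$ be as above, and let $\eta>0$ be small. There is $c>0$ such that, for every large $m$, one can find $\nu\in[\nu_0-\eta,\nu_0+\eta]$ and $w\in C^\infty(\T^n)$ with $\|w\|\le1$ and
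\begin{itemize}
\item[(i)] $\|\Pi(e^{imp\cdot x}w)\|\ge c\kappa^{-2n}$;
\item[(ii)] $\|\cL w\|\le e^{-c/h}$;
\item[(iii)] $|w|\le e^{-c/h}$ outside $\{x\in W:\alpha_p(x)<\nu_0+6\eta\}$, and $|\hat w(k)|\le e^{-ch|k|^2}$ if $|hk|^2\ge6\eta$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Since $\beta=0$ on $W$, the function $u=\Pi(e^{imp\cdot x}w)$ satisfies $\|P_\lambda u\|+\|\beta u\|\le e^{-c\sqrt m}\|u\|$ for every large $m$. Given a large $t$, we apply Lemma \ref{lem-quasi} with the least $m$ such that $e^{c\sqrt m}\ge4t$. This gives $\cR(t)\ge c/\ln^2t$. Bounded times are covered because $\cR$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The function $\bar\alpha$ is even, analytic and not constant. So there is a small $\delta>0$ such that $\bar\alpha(\delta)=\bar\alpha(-\delta)\ne\bar\alpha(0)$ and $\beta=0$ on $W=\{|x_1|<\delta\}$. For $p=(0,1,N,\dots,N^{n-2})$, the function $\alpha_p=\sum_{k\cdot p=0}\hat\alpha(k)e^{ik\cdot x}$ tends uniformly to $\bar\alpha$ as $N\to\infty$. Hence $W$ is a well, and both theorems apply.
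\end{proof}

\subsection{Proof of Lemma \ref{lem-key}}\label{sub-key}

We take $\eta$ so small that $\alpha_p>\nu_0+8\eta$ on $\partial W$ and $5\eta|p|\le1$. The proof has four steps.

\step{1} We find an eigenfunction with some mass in the well. Let $0<\eta'\ll\eta$. Choose $\varphi\in C_0^\infty(W)$, independent of $m$, with $\|\varphi\|=1$, $D_\parallel\varphi=0$, and $\alpha_p\le\nu_0+\eta'$ on $\supp\varphi$. We also arrange that, for each $j$ with $p_j=0$, $\sin x_j$ has a strict constant sign on $\supp\varphi$. Put
\[
\psi=e^{imp\cdot x+i\Theta}\varphi,\qquad\lambda_0=\kappa+\nu_0/2 .
\]
By \eqref{L} and \eqref{gauge}, $\|P_{\lambda_0}\psi\|\le2\eta'\kappa$ for large $m$.

Let $\varsigma\neq I$ be a change of signs of the coordinates. If $\varsigma p=p$, then $\psi$ and $\psi\circ\varsigma$ have disjoint supports. If $\varsigma p\ne p$, their scalar product tends to $0$ by the Riemann--Lebesgue lemma. Hence $\|\Pi\psi\|^2\to2^{-n}$.

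The operator $\mathcal B(u,u^1)=(u^1,-\Delta u+\alpha u^1)$ is self-adjoint on odd pairs in $H^1\times L^2$, with the energy norm. Its eigenvectors are the pairs $(u,\lambda u)$ with $P_\lambda u=0$. It is a bounded perturbation of the case $\alpha=0$, so it has $O(\kappa^n)$ eigenvalues in $J=[\lambda_0-\eta/2,\lambda_0+\eta/2]$, counted with multiplicity.

Expand $Y=(\Pi\psi,\lambda_0\Pi\psi)$, whose norm is $O(\kappa)$, in orthonormal eigenvectors. Since $(\mathcal B-\lambda_0)Y=(0,P_{\lambda_0}\Pi\psi)$, the part of $Y$ outside $J$ has norm at most $4\eta'\kappa/\eta\le\frac12\lambda_0\|\Pi\psi\|$. We pair the second component of the expansion with $\Pi\psi$ and select the largest term from $J$. This gives $\lambda=\kappa+\nu/2\in J$ and an odd $u$ with
\begin{equation}\label{overlap}
P_\lambda u=0,\qquad\|u\|=1,\qquad|\langle u,\psi\rangle|\ge c\kappa^{-n}.
\end{equation}
Put $v=e^{-imp\cdot x}u$. Then $v$ is smooth, $\cL v=0$ and $\|hDv\|\le C/h$.

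\step{2} We prove a weighted estimate in phase space, following \cite{Mar,Nak}. The map
\[
Tf(x,\xi)=(\pi h)^{-n/4}G_{\xi/h,1/h}f(x)
\]
is an isometry from $L^2(\T^n)$ into $L^2(\T^n\times\R^n)$. It satisfies
\begin{gather*}
T(Df)=D_xTf,\qquad(hD_x-\xi)Tf=h\nabla_\xi Tf,\\
T(e^{ik\cdot x}f)(x,\xi)=e^{ik\cdot x}Tf(x,\xi-hk).
\end{gather*}
Fix a real $g\in C_0^\infty(\T^n\times\R^n)$ and write $F[f]=e^{\delta g/h}Tf$. We claim that, for small $\delta>0$ and smooth $f$,
\begin{equation}\label{weighted}
\|F[hD_jf]-\xi_jF[f]\|+\|F[\alpha f]-\alpha F[f]\|\le C(\delta+\sqrt h)\|F[f]\| .
\end{equation}
Indeed, let $A_j=hD_{x_j}-\xi_j$, $B_j=h\partial_{\xi_j}$ and $F=F[f]$. Then $|(A_j-B_j)F|\le C\delta|F|$. Since $A_j$ is symmetric, $B_j$ is skew-symmetric and $[A_j,B_j]=h$,
\[
\|A_jF\|^2+\|B_jF\|^2=\|(A_j-B_j)F\|^2+h\|F\|^2\le(C\delta^2+h)\|F\|^2 .
\]
The bound on $A_jF$ controls the first term of \eqref{weighted}. The bound on $B_jF$ controls translations in $\xi$, and gives
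\[
\|F[e^{ik\cdot x}f]-e^{ik\cdot x}F\|\le C(\delta+\sqrt h)|k|e^{C\delta|k|}\|F\| .
\]
We multiply by $|\hat\alpha(k)|$ and sum over $k$. The sum converges for small $\delta$ because $\alpha$ is analytic. This proves \eqref{weighted}.

\step{3} We show that $v$ is exponentially small in a barrier around the well. Let $q(x,\xi)=|\xi|^2+\alpha_p(x)-\nu_0$ and
\[
Z=\{x\in W,\ 2\eta\le q\le7\eta\},\qquad Z'=\{x\in W,\ 3\eta\le q\le6\eta\}.
\]
These sets are compact and invariant under translations of $x$ along $p$. By \eqref{gauge}, the operator $2D_\parallel+\alpha$ has spectrum $\alpha_p(x)+2\Z/|p|$ on the closed ray through $x$. On $Z$ we have $\eta\le|\xi|^2+\alpha_p-\nu\le8\eta\le2/|p|-\eta$. Thus, for smooth $F$,
\begin{equation}\label{gap}
\eta\|F\|_{L^2(Z)}\le\|(2D_\parallel+\alpha+|\xi|^2-\nu)F\|_{L^2(Z)} .
\end{equation}
Take $g=g_0(q)\mathbf 1_W$, where $g_0\in C_0^\infty(2\eta,7\eta)$ equals $1$ on $[3\eta,6\eta]$. Then $F[D_\parallel v]=D_\parallel F[v]$. Put $\mathcal N=\|F[v]\|+\sum_j\|F[hD_jv]\|$. From $F[\cL v]=0$, \eqref{gap}, and \eqref{weighted} applied to $v$ and $hD_jv$, we obtain
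\[
\eta\|F[v]\|_{L^2(Z)}\le C(\delta+\sqrt h)\mathcal N .
\]
As $g=0$ outside $Z$, \eqref{weighted} also gives $\mathcal N\le C\|F[v]\|_{L^2(Z)}+C/h$. We fix $\delta$ small and conclude that $\mathcal N\le C/h$ for small $h$. Since $g=1$ on $Z'$,
\begin{equation}\label{barrier}
\|Tv\|_{L^2(Z')}+\|hD_xTv\|_{L^2(Z')}\le e^{-c/h}.
\end{equation}

\step{4} We cut $v$ inside the barrier. Let $\chi=\chi_0(q)\mathbf 1_W$, where $\chi_0$ is smooth, $0\le\chi_0\le1$, $\chi_0=1$ on $(-\infty,4\eta]$ and $\chi_0=0$ on $[5\eta,\infty)$. We set $w=T^*\chi Tv$, so that $\|w\|\le1$. Property (iii) follows from the support of $\chi$ and the two formulas in \eqref{G}.

The function $e^{i\Theta}\varphi$ is smooth and does not depend on $h$. Hence $T(e^{i\Theta}\varphi)$ is $O(h^\infty)$ in $L^2$ outside any neighborhood of $\supp\varphi\times\{0\}$, and in particular outside $\{\chi=1\}$. Since $u$ is odd, \eqref{overlap} gives
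\[
\langle\Pi(e^{imp\cdot x}w),u\rangle=\langle w,v\rangle=\int\chi|Tv|^2\,dx\,d\xi\ge c\kappa^{-2n}.
\]
This proves (i).

Finally, $T\cL=\widetilde\cL T$, where $\widetilde\cL$ is obtained from \eqref{L} by replacing $\alpha$ with the operator $F\mapsto\sum_k\hat\alpha(k)e^{ik\cdot x}F(x,\xi-hk)$. Both $\cL$ and $\widetilde\cL$ are symmetric, so
\[
\cL w=T^*[\widetilde\cL,\chi]Tv .
\]
The differential terms of this commutator, and the terms with $|hk|\le c$, involve $Tv$ and $hD_xTv$ only on $Z'$. They are exponentially small by \eqref{barrier}. The other terms are bounded by $2\sum_{|k|>c/h}|\hat\alpha(k)|$, which is also exponentially small in $1/h$. This proves (ii). \hfill$\Box$

\section{Smooth couplings with logarithmic decay}\label{sec-smooth}

In this section we prove Theorem \ref{thm-smooth}. A family of smooth functions depending on a large parameter $\lambda$ is called \emph{tempered} if each of its $C^j$ norms is bounded by a power of $\lambda$. It is called \emph{negligible} if each of these norms is $O(\lambda^{-N})$ for every $N$.

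\subsection{Solutions which avoid a half-plane}

Let $n=2$ and $B=B(0,20)\subset\R^2$. It is essential below that the exponent $c_1$ does not depend on $\alpha$.

\begin{lem}\label{lem-solve}
For every $\delta\in(0,1)$ there is $c_1>0$ with the following property. Let $\alpha$ be a real trigonometric polynomial. Let $F$ be negligible and supported in $B\cap\{x\cdot\mathbf e\le s\}$, where $|\mathbf e|=1$ and $s\in\R$. Then there is a negligible $v$ on $B$ such that, for large $\lambda$,
\[
|P_\lambda v-F|\le e^{-c_1\lambda}\ \text{ on }B,\qquad|v|\le e^{-c_1\lambda}\ \text{ on }B\cap\{x\cdot\mathbf e\ge s+\delta\}.
\]
\end{lem}

\begin{proof}
Here $c>0$ depends only on $\delta$, while $C$ may depend on $\alpha$. With $\phi=\phi_{x,\xi,\lambda}$, Fourier inversion gives
\[
F=\iint\widetilde F(x,\xi)\,\phi\,dx\,d\xi,\qquad\widetilde F(x,\xi)=\frac\lambda{4\pi^3}\int F\bar\phi\,dy .
\]
Integration by parts shows that $\iint(1+|\xi|)^j|\widetilde F|=O(\lambda^{-\infty})$ for each $j$. It also shows that the points with $\operatorname{dist}(x,\supp F)\ge\delta/2$ contribute $O(e^{-c\lambda})$, so we discard them. For each remaining $(x,\xi)$, it suffices to obtain the two estimates, with $\phi$ in place of $F$ and right-hand side $Ce^{-c\lambda}$, for some $v$ with $\|v\|_{C^j}\le C_j(\lambda+|\xi|)^j$. Let $\eps=\delta/100$.

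Suppose $|\xi|\ge\eps\lambda$. Choose $t_0=\pm21/|\xi|$ with $t_0\,\xi\cdot\mathbf e\le0$, and put
\[
v=i\int_0^{t_0}e^{-itP_\lambda}\phi\,dt,\qquad\text{so that}\qquad P_\lambda v=\phi-e^{-it_0P_\lambda}\phi .
\]
The center $x+2t\xi$ stays in $\{x\cdot\mathbf e\le s+\delta/2\}$, and at $t=t_0$ its distance from $B$ is at least $1$. All the estimates follow from Lemma \ref{lem-packet} with $\tau=\lambda$, $\sigma=1$ and $T_0=21/\eps$, because $M|t|\le C$.

Suppose $|\xi|<\eps\lambda$. Write $P_\lambda=-\lambda^2(1-Q)$ with $Q=-\lambda^{-2}\Delta+\lambda^{-1}\alpha$. With $J=\lceil\eps\lambda\rceil$, put
\[
v=-\lambda^{-2}\sum_{j=0}^{J-1}Q^j\phi,\qquad\text{so that}\qquad P_\lambda v=\phi-Q^J\phi .
\]
Let $f$ be entire, $|\operatorname{Im}\zeta|\le1$ and $\lambda$ large. By Cauchy's inequality, $|Qf(\zeta)|$ is at most $e^{-1}$ times the maximum of $|f|$ on the polydisc of radius $4/\lambda$ centered at $\zeta$. For $j\le J$ we have $4j/\lambda\le5\eps$. On a polydisc of radius $4j/\lambda$ with real center, this gives
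\[
|\phi(\zeta)|\le e^{28\eps j}e^{-\lambda|\operatorname{Re}\zeta-x|^2/2}.
\]
Hence $|Q^j\phi|\le e^{-j/2}$ on $\R^2$, with an extra factor $e^{-\lambda\delta^2/32}$ on $\{x\cdot\mathbf e\ge s+\delta\}$. Enlarging the polydiscs by $1/\lambda$ gives the bounds on derivatives.
\end{proof}

\subsection{Proof of Theorem \ref{thm-smooth}}

The couplings which do not vanish identically on $\omega$ form a dense open subset of $X$. For these, \eqref{scalar} holds with $K=Ce^{C|\lambda|}$. This is the classical consequence of the elliptic interpolation inequality \cite{LRob}, applied to $e^{\lambda s}u(x)$ and $\partial_s^2+\Delta-\alpha\partial_s$. Lemmas \ref{lem-red} and \ref{lem-BD} then give $\cR(t)\le C/\ln(t+2)$.

For the lower bound, fix a small $\delta>0$ such that $\beta|_\Omega$ is supported in $[4\delta,\pi-4\delta]^n$. Put $c_0=c_1/2$, with $c_1$ from Lemma \ref{lem-solve}. Let $\mathcal O_l$ be the set of $\alpha\in X$ for which there are $|\lambda|\ge l$ and an odd $u\in H^2(\T^n)$ with
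\[
\|P_\lambda u\|+\|\beta u\|<e^{-c_0|\lambda|}\|u\| .
\]
Each $\mathcal O_l$ is open. By Lemma \ref{lem-quasi}, $\limsup\cR(t)\ln t\ge c_0/6$ for $\alpha\in\bigcap_l\mathcal O_l$. By Baire's theorem, it remains to show that each $\mathcal O_l$ is dense.

It suffices to approximate trigonometric polynomials $\alpha\in X$ for which $\bar\alpha$ is not constant. For some $\delta'\in(0,\delta)$ we then have $\bar\alpha(0)\ne\bar\alpha(\delta')$. Since $\mathcal O_l=-\mathcal O_l$, we may assume $\bar\alpha(0)<\bar\alpha(\delta')$. We work on $\T^2$ until the last paragraph.

\step{1} We construct a real trapped wave without degenerate zeros on a vertical line. Apply Lemma \ref{lem-key} with $p=(0,1)$, $W=\{|x_1|<\delta'\}$ and $\eta\le10^{-3}$. From now on, $\lambda$ runs through the resulting sequence, and $m=h^{-2}$.

The real part or the imaginary part of $\Pi(e^{imx_2}w)$ has norm at least $c\lambda^{-4}$. It has the form $u_0=\operatorname{Re}(e^{imx_2}w_0)$, where $w_0$ is a linear combination of $w(\pm x_1,x_2)$ and $\overline{w(\pm x_1,-x_2)}$. These symmetries commute with $\cL$. So, after we normalize $\|w_0\|=1$ and decrease $c$, the function $w_0$ satisfies (ii) and (iii). In particular $u_0$ is tempered, and $P_\lambda u_0$ is negligible by interpolation.

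Let $w_1=e^{-i\Theta}w_0$. By \eqref{L}, \eqref{gauge}, (ii) and (iii),
\[
2\|D_2w_1\|\le\|h^2\Delta w_0\|+\|(\alpha_p-\nu)w_0\|+o(1)\le14\eta,\qquad\|h^2D_2^2w_1\|\le C .
\]
Hence there are $c>0$, independent of $\lambda$, and a line $x_1=a$ on which
\[
\int|w_1|^2dx_2\ge c+\frac1\eta\int|D_2w_1|^2dx_2+c\int|h^2D_2^2w_1|^2dx_2 .
\]
Let $n_a$ be the $L^2$ norm of $w_1$ on this line. The oscillation of $w_1$ there is at most $\sqrt{2\pi\eta}\,n_a$, and its maximum modulus is at least $n_a/\sqrt{2\pi}$. Thus $|w_1|\ge cn_a$ on the line. Interpolation gives $|D_2w_1|\le Cn_a/h$, so that $|\partial_2w_0|\le C\sqrt m\,|w_0|$ there. It follows that
\[
|u_0|+m^{-1}|\partial_2u_0|\ge c\qquad\text{on }\{x_1=a\}.
\]

By (iii) and symmetry, we may assume $0\le a<\delta$. Since $u_0$ is tempered, there is $\rho_0=\lambda^{-N_0}$ such that
\begin{equation}\label{nd0}
|u_0|+|\nabla u_0|\ge c\qquad\text{on }\Sigma\triangleq\{\,||x_1|-a|\le\rho_0\}.
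\end{equation}
As $u_0$ and $\nabla u_0$ vanish at the origin, $a>\rho_0$. Multiplying by a fixed even cutoff changes $u_0$ by a negligible function, and lets us assume that $\supp u_0\subset\{|x_1|\le2\delta\}$.

\step{2} We construct horizontal beams. Let $\zeta(x_2)$ be smooth, real, odd and periodic, supported within $2\delta$ of $\pi\Z$, with $\zeta(\delta)=\zeta(\pi-\delta)=1$. For $s\in\{0,\pi\}$ and $|x_1-s|\le\pi$, solve
\[
(-2i\partial_1+\alpha)A_{s,j}=\Delta A_{s,j-1}\quad(j\ge0),\qquad A_{s,-1}=0,
\]
with $A_{s,0}=\zeta$ and $A_{s,j}=0$ for $j\ge1$ on $\{x_1=s\}$. By Borel summation, let $A_s\sim\sum_j\lambda^{-j}A_{s,j}$, and put
\[
b_s=\operatorname{Im}\big(e^{i\lambda(x_1-s)}A_s\big).
\]
Then $b_s$ is tempered and $P_\lambda b_s$ is negligible. Both vanish where $\operatorname{dist}(x_2,\pi\Z)\ge2\delta$. By uniqueness, $A_{s,j}$ is odd in $x_2$ and $A_{s,j}(2s-x_1,x_2)=\overline{A_{s,j}(x)}$. So $b_s$ is odd in $x_2$ and in $x_1-s$. Note also that $|A_{s,0}|=|\zeta|$.

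Let $b$ equal $b_0$ for $|x_1|\le a-\rho_0$ and $b_\pi$ for $a+\rho_0\le x_1\le2\pi-a-\rho_0$, the two pieces being joined in $\Sigma$ by an even tempered cutoff. Then $b$ is an odd tempered function on $\T^2$. Up to a negligible term, $P_\lambda b$ equals an odd tempered function $H_1$ supported in $\Sigma$.

\step{3} We remove degenerate zeros from the grid
\[
\Gamma=\{x_1=\pm a\}\cup\{x_2=\pm\delta\}\cup\{x_2=\pi\pm\delta\}.
\]
Fix a large $N$ and consider $u_1=u_0+\gamma b$ with $0<\gamma<\lambda^{-N}$. Then \eqref{nd0} still holds for $u_1$.

Fix $s\in\{0,\pi\}$ and $x_2\in\{\delta,\pi-\delta\}$. View $u_0$ and $b_s$ as functions of $x_1\in[0,\pi]$, with $C^2$ norms at most $\Lambda=\lambda^C$. For small $\eps>0$, call $\gamma$ \emph{bad} on an interval $I$ if $f=u_0+\gamma b_s$ satisfies $|f|+|f'|\le\eps$ at some point of $I$. If $|I|\le\sqrt\eps$, this implies $|f|+\sqrt\eps|f'|\le C\Lambda\eps$ on all of $I$. Since $|b_s|+|b_s'|\ge1/2$, two values which are bad on $I$ differ by at most
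\[
C\Lambda\eps\,\min_I\,(|b_s|+\sqrt\eps)^{-1}.
\]
Divide $[0,\pi]$ into intervals with lengths between $\sqrt\eps/2$ and $\sqrt\eps$. The set of bad values then has measure at most
\[
C\Lambda\sqrt\eps\int_0^\pi\frac{dx_1}{|b_s|+\sqrt\eps}\le C\Lambda\sqrt\eps\,|\ln\eps| .
\]
Here we used that $b_s$ is a sine with amplitude $1+O(1/\lambda)$, whose phase has derivative $\lambda+O(1)$.

Take $\eps=\lambda^{-N_1}$ with $N_1$ large. Then some $\gamma\in(0,\lambda^{-N})$ is not bad for any of the four pairs $(s,x_2)$, and we fix it. By symmetry and temperedness, there is $\rho_1=\lambda^{-N_2}$ such that
\begin{equation}\label{nd1}
|u_1|+|\nabla u_1|\ge\tfrac12\lambda^{-N_1}\qquad\text{where }\operatorname{dist}(x,\Gamma)\le\rho_1 .
\end{equation}
Moreover $P_\lambda u_1=\gamma H_1+F$, where $F$ is real, odd and negligible. Both $u_1$ and $F$ are supported in $\{|x_1|\le2\delta\}\cup\{\operatorname{dist}(x_2,\pi\Z)\le2\delta\}$.

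\step{4} We move the error $F$ to the grid. The even extension of $\beta$ vanishes unless $(x_1,x_2)\in K_1\cup K_2$, where
\[
K_1=[4\delta,2\pi-4\delta]\times[4\delta,\pi-4\delta],\qquad K_2=K_1+(0,\pi).
\]
Lift $F$ to $\R^2$ and multiply it by a fixed cutoff in $C_0^\infty(B)$ equal to $1$ on $[-1,2\pi+1]^2$. A fixed partition of unity splits the result into four pieces, supported in
\[
\{x_1\le3\delta\},\quad\{x_1\ge2\pi-3\delta\},\quad\{x_2\le3\delta\},\quad\{x_2\ge\pi-3\delta\}.
\]
We apply Lemma \ref{lem-solve} to each piece, add, and take the real part. This gives a negligible $v_1$ with $P_\lambda v_1=F+O(e^{-c_1\lambda})$ on $[-1,2\pi+1]^2$ and $v_1=O(e^{-c_1\lambda})$ on $K_1$. In the same way we obtain $v_2$ for $K_2$.

The grid $\Gamma$ cuts $\T^2$ into eight rectangles $\mathcal C$, which we lift to $[-a,2\pi-a]\times[-\delta,2\pi-\delta]$. Let $\chi_{\mathcal C}$ be the indicator function of $\mathcal C$, mollified at scale $\rho_1$. Put $v_{\mathcal C}=v_2$ if $\mathcal C\supset K_2$, and $v_{\mathcal C}=v_1$ otherwise. Let $v$ be the odd projection of the periodization of $\sum_{\mathcal C}\chi_{\mathcal C}v_{\mathcal C}$. It is negligible.

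The periodizations of the $\chi_{\mathcal C}$ add up to one, and $\Gamma$ and $K_1\cup K_2$ are invariant under the reflections. Hence $u_2=u_1-v$ satisfies
\[
P_\lambda u_2=\gamma H_1+H_2+R,\qquad R=O(e^{-c_1\lambda}),\qquad u_2=O(e^{-c_1\lambda})\ \text{ on }K_1\cup K_2 .
\]
The function $H_2$ collects the commutators with the $\chi_{\mathcal C}$. It is odd, negligible, and supported within $\rho_1$ of $\Gamma$. Both \eqref{nd0} and \eqref{nd1} hold for $u_2$, with smaller constants.

\step{5} We absorb the error into the coupling. Define
\[
\theta=\frac{\gamma H_1+H_2}{2(u_2^2+|\nabla u_2|^2)},\qquad u=u_2(1+\theta u_2),
\]
with $\theta=0$ outside the support of the numerator. The functions $\theta$ and $u$ are smooth, real and odd. By \eqref{nd1}, the part of $\theta$ coming from $H_2$ is negligible. By \eqref{nd0}, we therefore have $\|\theta\|_{C^j}\le\lambda^{C_j-N}$ for large $\lambda$, where $C_j$ does not depend on $N$.

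A direct computation gives $P_\lambda u=R+u_2Y$, where
\[
Y=u_2(P_\lambda+2)\theta-4\nabla\theta\cdot\nabla u_2-2\theta\Delta u_2 .
\]
Set
\[
\alpha'=\alpha-\frac{Y}{\lambda(1+\theta u_2)} .
\]
Given $j$, we choose $N$ so large that $\theta u_2\to0$ uniformly and $\alpha'\to\alpha$ in $C^j$ as $\lambda\to\infty$. The function $\alpha'$ is smooth, real and even in each variable, and
\[
(-\Delta+\lambda\alpha'-\lambda^2)u=R=O(e^{-c_1\lambda}).
\]
On $K_1\cup K_2$ we have $u=u_2=O(e^{-c_1\lambda})$. Also $\|u\|\ge\lambda^{-C}$, by \eqref{nd0} and temperedness. If $n=2$, this shows that $\alpha'\in\mathcal O_l$ for large $\lambda$.

If $n\ge3$, we multiply $u$ by $\sin x_3\cdots\sin x_n$ and replace $\alpha'$ by $\alpha'-(n-2)/\lambda$, with the same conclusion. As $j$ is arbitrary, $\mathcal O_l$ is dense in $X$. This completes the proof of Theorem \ref{thm-smooth}. \hfill$\Box$

\end{document}
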